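# Facet-defining boolean quadric and hypermetric inequalities for the quadratic linear ordering problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Only some facets of the boolean quadric polytope give rise to facets of the quadratic linear ordering polytope. Mallach recently determined the triangle inequalities that do. We extend this classification to all inequalities whose support, the graph of the item pairs involved, is a forest. Every boolean quadric facet with such a support remains a facet, except for the linearization and triangle inequalities in which two arcs share their head or their tail. For arbitrary supports, we consider hypermetric inequalities given by an integer vector with entries of absolute value at most $\beta$. Such an inequality defines a facet as soon as $6\beta+2$ disjoint pairs have entry $\pm1$, and this number is best possible for every $\beta\ge1$. As a consequence, the facet-defining odd clique inequalities can be recognized in polynomial time. For clique inequalities with an arbitrary constant term, recognition is $\mathcal{NP}$-complete.

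**Keywords** Binary quadratic programming · Linear ordering · Boolean quadric polytope · Hypermetric inequalities · Polyhedral combinatorics

**Mathematics Subject Classification** 90C09 · 90C20 · 90C27 · 90C57

## 1 Introduction

Suppose that the items $[n]:=\{1,\dots,n\}$ are to be ranked. A reward is attached to every statement of the form "$i$ precedes $j$" and to every conjunction of two such statements. The *quadratic linear ordering problem* (QLOP) asks for a ranking of maximum total reward. It models crossing minimization [5], single-row facility layout and linear arrangement [10], and the cutwidth of a graph [8].

The associated polytope $P^n_{\rm QLO}$ is a face of a boolean quadric polytope [5]. The many known facets of the latter therefore supply valid inequalities for the QLOP, but these may be redundant. Building on work of DeVries [6], Mallach [13] determined exactly which triangle inequalities define facets of $P^n_{\rm QLO}$, and showed that no other odd-cycle inequality does. His facet proofs are rank computations for $n\le6$ followed by lifting, so they do not extend to inequalities on arbitrarily many items. We know of no corresponding classification even for the pentagonal and heptagonal inequalities, which are used in solvers for binary quadratic problems [9].

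In this paper, we extend the classification in three ways.

- We treat *all* inequalities whose support is a forest, whatever their coefficients (Theorem 2). Among the boolean quadric facets with such a support, only certain linearization and triangle inequalities lose the facet property. The classification in [13] follows without computation.
- For arbitrary supports, we find the exact number of disjoint pairs with coefficient $\pm1$ that forces a hypermetric inequality with coefficients bounded by $\beta$ to define a facet. It is $6\beta+2$ (Theorems 3 and 4). In particular, every odd clique inequality that involves eight disjoint pairs defines a facet, and seven pairs do not suffice.
- We decide the facet property of every odd clique inequality in polynomial time (Theorem 5). If the constant term is unrestricted, the problem is $\mathcal{NP}$-complete (Theorem 6).

Section 2 gives definitions and earlier results. Section 3 translates inequalities into functions on orderings and provides two lemmas. The results are proved in Sect. 4, and Sect. 5 concludes.

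## 2 Related work

Let $n\ge3$ and let $\Pi_n$ be the set of linear orderings of $[n]$. For $\pi\in\Pi_n$ and $i<j$, put $x_{ij}=1$ if $i$ precedes $j$, and $x_{ij}=0$ otherwise. For any two distinct pairs, let $y_{ijk\ell}=x_{ij}x_{k\ell}$. The polytope $P^n_{\rm QLO}$ is the convex hull of the $n!$ resulting vectors $(x,y)$. If $x$ instead ranges over all binary vectors, one obtains the boolean quadric polytope $P_{\rm BQP}^{\binom n2}$.

Buchheim, Wiegele and Zheng [5] proved that

$$y_{ijik}+y_{ikjk}-y_{ijjk}-x_{ik}=0\qquad(i<j<k)\tag{1}$$

is a minimal equation system for $P^n_{\rm QLO}$. In particular, its dimension is known. DeVries [6] described $P^3_{\rm QLO}$ and $P^4_{\rm QLO}$ and proved that facets persist when $n$ increases. Any three distinct pairs carry four triangle inequalities, and the following theorem summarizes their classification.

**Theorem 1** (Theorems 2–6 in [13]) *Regard three distinct pairs as the edges of a graph. The number of their triangle inequalities that define facets of $P^n_{\rm QLO}$ is zero for a triangle or a star, one for a path, two for a path of length two together with a disjoint edge, and four for three disjoint edges.*

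The inequalities in question are tabulated in [13].

We will use Padberg's clique inequalities [14] in terms of $\pm1$-variables. If $u\ge3$ and $d$ is an integer such that $d+u$ is odd and $|d|\le u-3$, then

$$(d+z_1+\dots+z_u)^2-1\ge0\tag{2}$$

defines a facet of the boolean quadric polytope on $u$ variables. Odd clique inequalities for the cut polytope appear in [3]. For their generalization to integer coefficients, see [4, 7].

Related facet results concern projections of $P^n_{\rm QLO}$. Amaral [1] introduced betweenness inequalities that compare one fixed item with several others, so their support is a star in our terminology. Sanjeevi and Kianfar [15] proved that several of them define facets of the triplet polytope. Amaral and Letchford [2] studied hypermetric and other inequalities in the space of distances between items. These results do not settle our question, since a facet of a projection need not come from a facet of $P^n_{\rm QLO}$.

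Two of our tools have precedents. Maksimenko [12, Theorem 17] obtained a boolean quadric polytope as a face of $P^n_{\rm QLO}$ by keeping disjoint pairs of items consecutive. We use faces of this kind to prove Theorem 3. Lemma 1 is an instance of the deletion and restriction technique for the Heaviside functions of a hyperplane arrangement, which were studied by Varchenko and Gel'fand [16].

## 3 Preparations

An *arc* is an ordered pair $a=(i,j)$ of distinct items, with tail $i$ and head $j$. Define $s_a=s_{ij}$ to be $1$ on the orderings in which $i$ precedes $j$, and $-1$ on the others. Thus $s_{ji}=-s_{ij}$, and $s_{ij}=2x_{ij}-1$ for $i<j$. We write $z_a$ for the corresponding free $\pm1$-variables, subject only to $z_{ji}=-z_{ij}$. When an unordered pair is used as an index, some fixed orientation of it is understood.

A linear inequality in $(x,y)$ can be written uniquely as $g\ge0$, where $g(z)$ is a multilinear polynomial of degree at most two. Its *support* is the graph $F=([n],E)$ of the pairs whose variables occur in $g$. We regard $g$ as a function on $\{\pm1\}^E$, and we identify a point of this cube with an orientation of $F$. Every ordering $\pi$ induces the orientation $z(\pi):=(s_e(\pi))_{e\in E}$, and exactly the acyclic orientations arise in this way.

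Let $\mathcal Q_n$ be the space of functions on $\Pi_n$ given by polynomials of degree at most two in the $s_{ij}$. Put $G(\pi):=g(z(\pi))$. A *root* of a function is a point at which it vanishes. The usual indirect facet criterion reads as follows.

**Observation 1** *A nonzero, nonnegative $G\in\mathcal Q_n$ defines a facet of $P^n_{\rm QLO}$ if and only if every $Q\in\mathcal Q_n$ that vanishes on the roots of $G$ is a scalar multiple of $G$.*

Likewise, we call $g$ a *BQP facet* if $|E|\ge2$, $g\ge0$ on $\{\pm1\}^E$, and every function of degree at most two on this cube that vanishes on the roots of $g$ is a scalar multiple of $g$.

Up to positive factors, the linearization inequalities and the triangle inequalities are given by

$$(1+z_a)(1+z_b)\qquad\text{and}\qquad 1+z_az_b+z_az_c+z_bz_c,\tag{3}$$

respectively, where $a,b,c$ are arcs on distinct pairs. We call positive multiples of these polynomials *elementary*. The polynomials in (3) equal $(z_a+z_b)(z_a+w)$ with $w=1$ and $w=z_c$, respectively.

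A polynomial is *forked* if it is elementary and has a representation (3) in which two arcs have the same tail or the same head.

For a pair $ij$, let $[n]/ij$ be the set in which $i$ and $j$ are merged into one item $*$. An ordering $\tau$ of $[n]/ij$ gives two orderings $\tau^+,\tau^-\in\Pi_n$, in which $*$ is replaced by $i,j$ and by $j,i$, respectively. Put

$$\partial_{ij}Q(\tau):=\tfrac12\big(Q(\tau^+)-Q(\tau^-)\big).$$

**Lemma 1** *For $Q\in\mathcal Q_n$, the function $\partial_{ij}Q$ is affine in the variables $s_{uv}$ of $[n]/ij$. Its coefficient of $s_{uv}$ is zero if it takes equal values on two orderings that differ only by exchanging the consecutive items $u$ and $v$.*

**Proof** Write $Q=Q_0+s_{ij}Q_1$, where $Q_0$ and $Q_1$ do not involve $s_{ij}$ and $Q_1$ is affine. Then $\partial_{ij}Q$ is obtained from $Q_1$ by replacing $s_{iu}$ and $s_{ju}$ with $s_{*u}$ for every $u$. Exchanging consecutive items $u,v$ changes $s_{uv}$ and no other variable, which gives the second statement. $\square$

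**Lemma 2** *Let $g$ be a BQP facet with root set $R\subseteq\{\pm1\}^E$.*

*(a) No nonzero affine function vanishes on $R$.*

*(b) Suppose that $g=(z_a+z_b)\ell$ on the cube, where $\ell$ is affine and $a,b$ are arcs on distinct pairs. Then $g$ is elementary, and it has a representation (3) that uses either both $a$ and $b$ or both of their reversals.*

**Proof** (a) Let $\ell\ne0$ be such a function. Then $\ell$ and all products $z_e\ell$ are multiples of $g$, so $z_e\ell=\kappa_e\ell$ for constants $\kappa_e$. Hence $\ell$ is nonzero at exactly one point of the cube. This is impossible for an affine function of at least two variables.

(b) The first factor vanishes unless $z_a=z_b$. We may therefore assume that $\ell=\alpha z_a+\sum_k\mu_kw_k$, where $\mu_k\ge0$ and the $w_k$ are, up to sign, the constant $1$ and the variables other than $z_a,z_b$. Choose a point with $z_a=z_b$ and $w_k=-z_a$ for all $k$. Nonnegativity of $g$ at this point gives $\delta:=\alpha-\sum_k\mu_k\ge0$. Thus

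$$g=\sum_k\mu_k(z_a+z_b)(z_a+w_k)+\frac\delta2\sum_{w=\pm1}(z_a+z_b)(z_a+w)$$

is a nonnegative combination of elementary polynomials of the stated kind. Any of them with a positive coefficient vanishes on $R$ and is therefore proportional to $g$. $\square$

Part (a) also shows that the defining property of a BQP facet is unaffected by adding unused variables. Indeed, if a quadratic polynomial vanishes on $R$ for all values of the new variables, then the coefficient of each nonconstant monomial in them is an affine function vanishing on $R$. The BQP facets are thus precisely the facet-defining inequalities of $P_{\rm BQP}^{\binom n2}$, in accordance with Padberg's lifting theorem [14].

## 4 Identification and recognition of facet-defining inequalities

We begin with inequalities whose support is a forest.

**Theorem 2** *Let the support of $g$ be a forest with at least two edges. Then $g\ge0$ defines a facet of $P^n_{\rm QLO}$ if and only if $g$ is a BQP facet and is not forked.*

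**Proof** Let $F=([n],E)$ be the support and $R$ the root set of $g$. Every orientation of $F$ is induced by an ordering.

*Necessity.* Suppose that $G$ defines a facet. Then $g\ge0$ on the whole cube. If a quadratic function $q$ vanishes on $R$, then $q(z(\pi))$ is a multiple of $G$, and so $q$ is a multiple of $g$. Hence $g$ is a BQP facet.

Suppose that $g$ is forked. Up to a positive factor, we can write $G=(s_{ij}+s_{ik})(s_{ij}+w)$, where $w=\pm1$ or $w=\pm s_e$ for a third edge $e$. This covers a common head as well, by negating both factors. Then

$$G=G_1+G_2,\qquad G_1:=(s_{ij}+s_{jk})(s_{ij}+w),\qquad G_2:=(s_{ik}+s_{kj})(s_{ij}+w).$$

The first factor of $G_1$ is nonzero only if $j$ lies between $i$ and $k$. The first factor of $G_2$ is nonzero only if $k$ lies between $i$ and $j$. When nonzero, each of these factors equals $2s_{ij}$. Thus $G_1,G_2\ge0$, and they are never positive simultaneously.

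Since $F$ is a forest, the edge $e$, if present, is not contained in $\{i,j,k\}$. So each of the patterns $s_{ij}=s_{jk}=w$ and $s_{ik}=s_{kj}=w$ occurs, and $G_1,G_2\ne0$. Therefore $G_1$ vanishes on the roots of $G$ without being a multiple of $G$, a contradiction.

*Sufficiency.* Let $g$ be a BQP facet that is not forked, and let $Q\in\mathcal Q_n$ vanish on the roots of $G$. When identifying vertices of $F$ we keep parallel edges, so that every $z\in\{\pm1\}^E$ also orients the resulting multigraph.

*Step 1. If $H$ arises from $F$ by two successive identifications of nonadjacent vertices, then some $z\in R$ orients $H$ acyclically.*

The multigraph $H$ has no loops, and its cycle space has dimension at most two. Either it has at most two cycles, which are then edge-disjoint, or its cycles are the three cycles formed by three internally disjoint paths between two vertices $u$ and $v$.

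In the first case, choose on each cycle two arcs $a,b$ on distinct edges that point in opposite directions along the cycle. Let $p$ be the product of the corresponding factors $z_a+z_b$. It has degree at most two. It is either the constant $1$ or takes both signs, so it is not a multiple of $g$. Hence $p(z)\ne0$ for some $z\in R$, and no cycle is directed under this $z$.

In the second case, choose arcs $a,b,c$, one on each path and each pointing from $u$ towards $v$. Any $z$ with $z_a=z_b=z_c$ is acyclic on $H$. If $R$ contains no such point, then $1+z_az_b+z_az_c+z_bz_c$ vanishes on $R$ and is a positive multiple of $g$. Then $|E|=3$, so all three arcs lead from $u$ to $v$ in $H$. As $g$ is not forked, they have three distinct tails and three distinct heads in $F$. Merging these into $u$ and $v$ requires four identifications, a contradiction.

*Step 2. If $ij\notin E$, then $\partial_{ij}Q=0$.*

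Let $F'$ arise from $F$ by identifying $i$ and $j$, and put $L:=\partial_{ij}Q$. An ordering $\tau$ of $[n]/ij$ induces the orientation $z(\tau)=z(\tau^+)=z(\tau^-)$ of $F'$. Hence $L(\tau)=0$ whenever $z(\tau)\in R$.

Let $u,v$ be nonadjacent in $F'$. By Step 1, some $z\in R$ is acyclic after $u$ and $v$ are identified. Take a topological ordering of this orientation, and expand the merged item once as $u,v$ and once as $v,u$. The function $L$ vanishes on both resulting orderings, so its coefficient of $s_{uv}$ is zero by Lemma 1.

It follows that $L(\tau)=\ell(z(\tau))$ for an affine function $\ell$ on the cube, and that $\ell$ vanishes at every $z\in R$ that is acyclic on $F'$. If $F'$ is a forest, Lemma 2(a) gives $\ell=0$.

Otherwise $F'$ has exactly one cycle $C$, which comes from the path between $i$ and $j$ in $F$. Fix any $\tau$. The acyclic orientation $z(\tau)$ contains two arcs $a,b$ that point in opposite directions along $C$. Every $z$ with $z_a=z_b$ is acyclic on $F'$. Therefore $(z_a+z_b)\ell$ vanishes on all of $R$, and

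$$(z_a+z_b)\ell=\lambda g\qquad\text{for some }\lambda\in\mathbb R.$$

Suppose that $\lambda\ne0$. By Lemma 2(b), $g$ is elementary, with a set of arcs that contains both $a$ and $b$ or both of their reversals. Since $g$ is not forked, these arcs orient every path of $F$ as a directed path. This contradicts the choice of $a$ and $b$. Thus $\lambda=0$, and evaluation at $z(\tau)$ gives $L(\tau)=0$.

*Step 3. $Q$ is a multiple of $G$.*

One ordering can be sorted into another by exchanging only consecutive items on whose order the two disagree. If both induce the same orientation of $F$, no such pair is an edge. By Step 2, we therefore have $Q(\pi)=q(z(\pi))$ for some multilinear polynomial $q$, whose degree remains to be bounded.

For $e\in E$, write $q=q_0+z_eq_1$, where $q_0$ and $q_1$ do not involve $z_e$. Then $\partial_eQ(\tau)$ is the value of $q_1$ at the orientation that $\tau$ induces on the contracted forest $F/e$. By Lemma 1, $\partial_eQ$ is affine and has zero coefficients on all non-edges of $F/e$. All orientations of $F/e$ occur, so $q_1$ is affine.

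As this holds for every $e$, the degree of $q$ is at most two. Since $q$ vanishes on $R$, it is a multiple of $g$. $\square$

**Corollary 1** *A triangle inequality defines a facet of $P^n_{\rm QLO}$ if and only if its arcs in (3) form vertex-disjoint directed paths. Every BQP facet whose support is a forest with at least four edges defines a facet of $P^n_{\rm QLO}$.*

**Proof** Only triangle inequalities whose three arcs lie on three items are not covered by Theorem 2. If the arcs form a directed cycle, then $G=0$. Otherwise they are $(i,j),(j,k),(i,k)$ for suitable $i,j,k$, and

$$G=(1+s_{ij})(1+s_{jk})+(1-s_{ij})(1-s_{jk}).$$

This defines no facet by Observation 1. $\square$

Counting these orientations up to simultaneous reversal gives the numbers in Theorem 1.

The forest assumption cannot be replaced by a lower bound on the girth. For $4\le m\le n$, take the arcs $(1,2),\dots,(m-1,m),(1,m)$ and on them the BQP facet (2) with $u=m$ and $d=m-3$. Its $m+\binom m2$ roots are the points with one or two positive entries. The root in which only $z_{1m}$ is positive is a directed cycle, so no ordering induces it. The $1+m+\binom m2$ multilinear monomials of degree at most two in these variables are linearly independent on $\Pi_n$, because every nontrivial combination of the equations (1) involves all three pairs of some triple. Hence at least two independent functions in $\mathcal Q_n$ vanish on the face, which is therefore not a facet.

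We now turn to arbitrary supports. Let $\gamma=(\gamma_0,(\gamma_{ij})_{i<j})$ be an integer vector whose entries have an odd sum, and put $\gamma_{ji}:=-\gamma_{ij}$. The function

$$S:=\gamma_0+\sum_{i<j}\gamma_{ij}s_{ij}$$

takes only odd values. This gives the valid inequality

$$G:=S^2-1\ge0,\tag{4}$$

whose roots are the orderings with $S=\pm1$. We call (4) a *hypermetric inequality*, using this term for the class that is closed under switching [4, 7].

If all $\gamma_{ij}\in\{0,\pm1\}$, we speak of a *clique inequality*. If also $\gamma_0\in\{0,\pm1\}$, we speak of an *odd clique inequality*. The odd clique inequalities with three nonzero entries are the linearization and triangle inequalities. Those with five and seven nonzero entries are the pentagonal and heptagonal inequalities. A pair $ij$ is a *unit pair* if $|\gamma_{ij}|=1$.

**Theorem 3** *Let $\beta\ge1$ be an integer. Suppose that $|\gamma_{ij}|\le\beta$ for all pairs and that $|\gamma_0|\le3\beta$. If there are $6\beta+2$ pairwise disjoint unit pairs, then (4) defines a facet of $P^n_{\rm QLO}$.*

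For the proof, put $t:=6\beta-2$, which is even and at least four. Fix a set $M$ of $t+4$ disjoint unit pairs, oriented so that $\gamma_e=1$ for $e\in M$.

A *frame* is an ordered partition $(B_1,\dots,B_r)$ of $[n]$ into blocks. An ordering is *compatible* with it if it lists the blocks one after another in this order, with an arbitrary arrangement inside each block. On compatible orderings,

$$S=\omega+\sum_p\ \sum_{i,j\in B_p,\ i<j}\gamma_{ij}s_{ij},\qquad\text{where}\quad\omega:=\gamma_0+\sum_{p<q}\ \sum_{i\in B_p,\ j\in B_q}\gamma_{ij}.$$

We call $\omega$ the *offset* of the frame. The following two conditions ask for enough frames with a small offset.

**(F1)** Let $N$ be any set of disjoint pairs, all but at most two of which belong to $M$. Then there is a frame with $|\omega|\le4\beta$ whose non-singleton blocks are exactly the pairs in $N$.

**(F2)** For every triple $T\subseteq[n]$, there is a frame with $|\omega|\le3\beta$ whose non-singleton blocks are $T$ and $t$ pairs of $M$.

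**Lemma 3** *Under the assumptions of Theorem 3, conditions (F1) and (F2) hold.*

**Proof** Put $h:=\omega-\gamma_0$. Reversing the order of the blocks negates $h$. We can therefore arrange that $h\gamma_0\le0$, and then $|\omega|\le\max\{|h|,|\gamma_0|\}$. So it suffices to establish the two bounds for $|h|$.

Any frame can be turned into its reverse by exchanges of consecutive blocks. Along the way, $h$ vanishes or changes sign. An exchange of blocks $B$ and $B'$ changes $h$ by at most $2\beta|B||B'|$. For (F1), this is at most $8\beta$, so some frame on the way has $|h|\le4\beta$.

For (F2), take as blocks the triple $T$, a choice of $t+1$ pairs of $M$ disjoint from $T$, and singletons. Suppose first that some order of these blocks has $|h|\le3\beta$. Split one of the pairs into two consecutive singletons. This changes $h$ by $+1$ or $-1$, at our choice, so the bound can be preserved.

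Otherwise, some exchange of blocks $B,B'$ connects values $h_1\ge3\beta+1$ and $h_2\le-3\beta-1$. Then $|B||B'|>3$, so neither block is a singleton. We may thus assume that $B'=\{p,q\}\in M$. Replace the two blocks by the three consecutive blocks $\{p\},B,\{q\}$, and let $h^*$ be the new value of $h$ without the term $\gamma_{pq}$. The number $h^*$ differs from each of $h_1$ and $h_2$ by at most $2\beta|B|\le6\beta$. Hence

$$-3\beta+1\le h_1-6\beta\le h^*\le h_2+6\beta\le3\beta-1.$$

Since $|\gamma_{pq}|=1$, the new frame has $|h|\le3\beta$. In both cases, $T$ and exactly $t$ pairs of $M$ remain as blocks. $\square$

The next lemma makes no assumption on the size of $\gamma_0$. We will use this in Theorem 6.

**Lemma 4** *Suppose that $|\gamma_{ij}|\le\beta$ for all pairs, that $M$ is a set of $6\beta+2$ disjoint unit pairs, and that (F1) and (F2) hold. Then (4) defines a facet of $P^n_{\rm QLO}$.*

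**Proof** We use two facts about the set

$$Z:=\{z\in\{\pm1\}^r: d+z_1+\dots+z_r=\pm1\},$$

where $r$ is even and $d$ is odd.

(i) If $|d|\le r+1$, then $Z\ne\emptyset$.

(ii) If $|d|\le r-1$, then an affine function that vanishes on $Z$ is zero.

The first is immediate. For the second, fix any $r-1$ variables so that they sum to $-d$. Both values of the remaining variable then give points of $Z$, so its coefficient is zero. The constant term is zero by (i).

Let $Q\in\mathcal Q_n$ vanish on the roots of $G$. Fix a multilinear polynomial of degree at most two that represents $Q$, and let $q_{ef}$ be its coefficient of $s_es_f$. On the orderings compatible with a frame, all variables between different blocks are constant. Substituting these constants does not change $q_{ef}$ when each of $e$ and $f$ lies inside a block.

*Step 1. We may assume that $q_{ef}=0$ for all distinct $e,f\in M$.*

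Apply (F1) with $N=M$. On the compatible orderings, $S$ takes more than two values, so $G\ne0$. The offset $\omega$ is odd because $|M|$ is even, and $|\omega|\le4\beta\le t+1$.

Given distinct $e,f,f'\in M$, fix the other $t+1$ variables of $M$ so that they sum to $-\omega$. Then $Q$ is a quadratic function of $(s_e,s_f,s_{f'})$ that vanishes at the six points whose entries are not all equal. Its cubic coefficient is zero, so its values at $(1,1,1)$ and $(-1,-1,-1)$ agree. It is therefore a multiple of $1+s_es_f+s_es_{f'}+s_fs_{f'}$, which gives $q_{ef}=q_{ef'}$.

Thus all $q_{ef}$ with $e,f\in M$ are equal. The corresponding coefficients of $G$ equal $2$, so subtracting a multiple of $G$ makes them zero. It remains to show that now $Q=0$.

*Step 2. We have $q_{ef}=0$ whenever $e\in M$ and $f$ is disjoint from $e$.*

We may assume that $f\notin M$. As $f$ meets at most two pairs of $M$, we can apply (F1) to $f$ together with $t+2$ pairs of $M$ that include $e$. Fix either value of $s_f$. By Step 1, $Q$ is affine in the remaining $t+2$ variables. The number $d:=\omega+\gamma_fs_f$ is odd, and $|d|\le5\beta\le t+1$. By (ii), $Q$ vanishes on all compatible orderings. Hence $q_{ef}=0$.

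*Step 3. Given two disjoint pairs or one triple, there is a frame that has them as blocks and on whose compatible orderings $Q$ vanishes.*

For two pairs, apply (F1) to them and to $t$ pairs of $M$ disjoint from both. For a triple, apply (F2). Let $M'$ be the set of the $t$ additional pairs, and let $\sigma$ range over the four or six arrangements inside the given blocks. By Step 2, on compatible orderings we have

$$Q=\varphi(\sigma)+\sum_{e\in M'}\alpha_es_e,\qquad S=d(\sigma)+\sum_{e\in M'}s_e,$$

where the coefficients $\alpha_e$ do not depend on $\sigma$.

For two pairs, $|d(\sigma)|\le4\beta+2\beta$. For a triple, $|d(\sigma)|\le3\beta+3\beta$. Since $d(\sigma)$ is odd, in both cases

$$|d(\sigma)|\le6\beta-1=t+1\qquad\text{for all }\sigma.\tag{5}$$

Reversing the arrangement inside each given block negates $d(\sigma)-\omega$. Hence some $\sigma$ satisfies $|d(\sigma)|\le\max\{|\omega|,|d(\sigma)-\omega|\}\le4\beta$. By parity, this $\sigma$ has $|d(\sigma)|\le4\beta-1\le t-1$, and (ii) shows that all $\alpha_e$ are zero. By (5) and (i), every $\sigma$ occurs in a root of $G$. Therefore $\varphi=0$.

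*Step 4. $Q=0$.*

Let $ij$ be any pair, and let $u,v$ be distinct items of $[n]/ij$. If neither is the merged item, apply Step 3 to the pairs $ij$ and $uv$. If, say, $u$ is the merged item, apply it to the triple $\{i,j,v\}$. In both cases, $\partial_{ij}Q$ vanishes on two orderings that differ only by exchanging the consecutive items $u$ and $v$.

By Lemma 1, $\partial_{ij}Q$ is constant, and this constant is zero. So $Q$ is invariant under every exchange of consecutive items and is itself constant. By Step 3, it is zero. $\square$

**Proof of Theorem 3** Combine Lemmas 3 and 4. $\square$

The number $6\beta+2$ cannot be lowered, however many items the inequality involves.

**Theorem 4** *For all integers $\beta\ge1$ and $n\ge12\beta+2$, there is a hypermetric inequality with $\gamma_0=0$, with $|\gamma_{ij}|\le\beta$ for all pairs, and with $6\beta+1$ disjoint unit pairs, that involves all $n$ items and is a BQP facet, but does not define a facet of $P^n_{\rm QLO}$.*

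**Proof** Partition $\{5,\dots,n\}$ into two sets $K_1,K_2$ of size at least two and $6\beta-3$ pairs. Call the set of these pairs $N$, and let

$$S=\beta\sum_{1\le i<j\le4}s_{ij}+\sum_{k\in K_1}(s_{1k}+s_{k2})+\sum_{k\in K_2}(s_{3k}+s_{k4})+\sum_{e\in N}s_e.$$

The coefficients have an odd sum. Matching $1,2$ into $K_1$ and $3,4$ into $K_2$, and adding $N$, gives $6\beta+1$ disjoint unit pairs.

First regard the variables as free. The last three sums contain $u\ge6\beta+5$ variables. Fixing the six variables of the first sum in any way leaves a facet (2), since $|d|\le6\beta\le u-3$. So for each such assignment, a quadratic polynomial that vanishes on the roots restricts to a multiple of $S^2-1$. The multiplier is determined by the coefficient of a product of two of the $u$ variables, and hence does not depend on the assignment. Thus the inequality is a BQP facet.

Now consider an ordering in which the items $1,2,3,4$ appear in this order. Every term $s_{1k}+s_{k2}$ and $s_{3k}+s_{k4}$ is then nonnegative, so $S\ge6\beta-(6\beta-3)=3$. By reversal, $S\le-3$ if the items appear in the order $4,3,2,1$. The function

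$$Q:=(s_{12}+s_{23})(s_{23}+s_{34})$$

equals $4$ in these two situations and $0$ otherwise. Hence it vanishes on all roots of $G$. On the orderings of the first kind, $Q$ is a nonzero constant, while $G$ changes when an item of $K_1$ is moved from the front to a position between $1$ and $2$. So $Q$ is not a multiple of $G$. $\square$

**Corollary 2** *Every odd clique inequality whose support contains eight disjoint pairs defines a facet of $P^n_{\rm QLO}$, and eight cannot be replaced by seven. Of the at least $3^{\binom n2}$ vectors $\gamma$ that give odd clique inequalities, only $2^{O(n)}$ fail to give a facet.*

**Proof** The first statement is the case $\beta=1$ of Theorems 3 and 4. Every choice of the $\gamma_{ij}\in\{0,\pm1\}$ can be completed by a suitable $\gamma_0$. If there are no eight disjoint unit pairs, then the items of a maximal matching form a set of size at most $14$ that meets every unit pair. At most $3\cdot2^n\cdot3^{14n}$ vectors admit such a set. $\square$

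The remaining odd clique inequalities can be decided efficiently as well. In the next two theorems, the input is the full vector $\gamma$.

**Theorem 5** *It can be decided in polynomial time whether a given odd clique inequality defines a facet of $P^n_{\rm QLO}$.*

**Proof** Compute a maximal matching of unit pairs. If it has at least eight pairs, the answer is yes by Corollary 2. Otherwise its items form a set $C$ with $|C|\le14$ that meets every pair with $\gamma_{ij}\ne0$.

Define a probability distribution on $\Pi_n$ as follows. Order $C$ uniformly at random. Place every other item independently and uniformly into one of the $|C|+1$ gaps, and order the items within each gap uniformly. Every ordering has positive probability. With $v(\pi):=(1,x,y)$ as a column vector, let

$$\Gamma:=\sum_{\pi:\ S(\pi)=\pm1}\Pr(\pi)\,v(\pi)v(\pi)^{\mathsf T}.$$

The column space of $\Gamma$ is the span of the vectors $v(\pi)$ of the roots. Hence (4) defines a facet if and only if $\operatorname{rank}\Gamma=\dim P^n_{\rm QLO}$. It remains to compute $\Gamma$ exactly.

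An entry of $v(\pi)v(\pi)^{\mathsf T}$ depends only on the relative order of a set $U$ of at most eight items. Enumerate the at most $22!$ orderings of $C\cup U$. One that places $k_0,\dots,k_{|C|}$ items of $U\setminus C$ into the gaps has probability

$$\Big(|C|!\ (|C|+1)^{|U\setminus C|}\ k_0!\cdots k_{|C|}!\Big)^{-1}.$$

Conditional on this ordering, the gaps of the remaining items are independent and uniform. As $C$ meets every pair with a nonzero coefficient, $S$ is a known constant plus one term for each remaining item. That term is an integer in $[-14,14]$ determined by the item's gap. The conditional probability of $S=\pm1$ is therefore obtained by at most $n$ convolutions on a range of size $O(n)$.

All numbers involved are rationals of polynomial encoding length, and $\Gamma$ has order $O(n^4)$. Thus $\Gamma$ and its rank can be computed deterministically in polynomial time. $\square$

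Unless $\mathcal P=\mathcal{NP}$, the restriction on $\gamma_0$ in Theorem 5 cannot be dropped.

**Theorem 6** *It is $\mathcal{NP}$-complete to decide whether a given clique inequality defines a facet of $P^n_{\rm QLO}$. This holds even for clique inequalities of the form (2) with $|d|\le u-3$, all of which are BQP facets.*

**Proof** A certificate consists of $\dim P^n_{\rm QLO}$ roots with affinely independent incidence vectors, together with one ordering that is not a root.

For hardness, we reduce from the maximum acyclic subgraph problem, which is the complementary form of the feedback arc set problem [11]. Let $D$ be a loopless digraph with $m$ arcs. Each pair of antiparallel arcs contributes exactly one forward arc to every ordering, so we may assume that there are none. Let $\rho$ be the maximum of $\sum_{a\in D}s_a$ over all orderings. Then $0\le\rho\le m$ and $\rho\equiv m\pmod2$. It is $\mathcal{NP}$-hard to decide whether $\rho\ge K$, where $1\le K\le m$ and $K\equiv m\pmod 2$.

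Put $r:=8m+10$. Let $A$ consist of the arcs of $r$ disjoint copies of $D$ and a set $M$ of eight disjoint arcs on sixteen further items. Define

$$S:=\gamma_0+\sum_{a\in A}s_a,\qquad\gamma_0:=-r(K-1)-1.$$

The coefficients have an odd sum and $|\gamma_0|\le|A|-3$, so the inequality has the required form.

If $\rho<K$, then $\rho\le K-2$ and $S\le7-r<-1$ on all orderings. The face is then empty.

If $\rho\ge K$, we verify (F1) and (F2) for $\beta=1$. For (F2), choose any four pairs of $M$ disjoint from $T$. In either condition, the required non-singleton blocks meet at most four copies of $D$. Choose exactly four copies that include these. Arrange their items and those of $M$ in any frame with the required non-singleton blocks. This contributes some $h_0$ with $|h_0|\le4m+8$ to the offset.

Append the items of the other $r-4$ copies as singletons. Passing from an optimal ordering of these items to its reverse by exchanges of consecutive items shows that their contribution takes all values from $-(r-4)\rho$ to $(r-4)\rho$ in steps of two. Moreover,

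$$(r-4)\rho\ge(r-4)K\ge r(K-1)+4m+10\ge|\gamma_0|+|h_0|.$$

We can therefore achieve $|\omega|\le1$. By Lemma 4, the inequality defines a facet. $\square$

## 5 Conclusion

We extended the classification of facet-defining triangle inequalities for the QLOP to all inequalities supported on forests. On such supports, the forked linearization and triangle inequalities are the only boolean quadric facets that become redundant. For hypermetric inequalities with arbitrary support and coefficients bounded by $\beta$, we showed that $6\beta+2$ is the exact number of disjoint unit pairs that guarantees a facet.

For odd clique inequalities whose support has a cycle but no eight disjoint pairs, our answer is algorithmic, and the algorithm is of theoretical interest only. An explicit description of the exceptions among them remains open. We also did not address the separation problem for the new facets.

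## References

1. Amaral, A.R.S.: A new lower bound for the single row facility layout problem. Discrete Appl. Math. **157**(1), 183–190 (2009)
2. Amaral, A.R.S., Letchford, A.N.: A polyhedral approach to the single row facility layout problem. Math. Program. **141**, 453–477 (2013)
3. Barahona, F., Mahjoub, A.R.: On the cut polytope. Math. Program. **36**(2), 157–173 (1986)
4. Boros, E., Hammer, P.L.: Cut-polytopes, Boolean quadric polytopes and nonnegative quadratic pseudo-Boolean functions. Math. Oper. Res. **18**(1), 245–253 (1993)
5. Buchheim, C., Wiegele, A., Zheng, L.: Exact algorithms for the quadratic linear ordering problem. INFORMS J. Comput. **22**(1), 168–177 (2010)
6. DeVries, A.N.: Tight representations of specially-structured 0-1 linear, quadratic, and polynomial programs. PhD thesis, Clemson University (2018)
7. Deza, M.M., Laurent, M.: Geometry of Cuts and Metrics. Springer, Berlin (1997)
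8. Gaar, E., Puges, D., Wiegele, A.: Strong SDP based bounds on the cutwidth of a graph. Comput. Oper. Res. **161**, 106449 (2024)
9. Gusmeroli, N., Hrga, T., Lužar, B., Povh, J., Siebenhofer, M., Wiegele, A.: BiqBin: a parallel branch-and-bound solver for binary quadratic problems with linear constraints. arXiv:2009.06240 (2020)
10. Hungerländer, P., Rendl, F.: Semidefinite relaxations of ordering problems. Math. Program. **140**(1), 77–97 (2013)
11. Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of Computer Computations, pp. 85–103. Plenum, New York (1972)
12. Maksimenko, A.: A special role of Boolean quadratic polytopes among other combinatorial polytopes. arXiv:1408.0948 (2014)
13. Mallach, S.: Facet-defining triangle inequalities for the quadratic linear ordering problem. Optim. Lett. **20**(6), 1299–1315 (2026)
14. Padberg, M.: The boolean quadric polytope: some characteristics, facets and relatives. Math. Program. **45**(1), 139–172 (1989)
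15. Sanjeevi, S., Kianfar, K.: A polyhedral study of triplet formulation for single row facility layout problem. Discrete Appl. Math. **158**, 1861–1867 (2010)
16. Varchenko, A.N., Gel'fand, I.M.: Heaviside functions of a configuration of hyperplanes. Funct. Anal. Appl. **21**(4), 255–270 (1987)
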